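\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[section]{algorithm}
\usepackage{algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\Rhat}{\widehat{R}}
\newcommand{\xhat}{\widehat{x}}
\newcommand{\rhat}{\widehat{r}}
\newcommand{\shat}{\widehat{s}}
\newcommand{\ghat}{\widehat{g}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\nrm}[1]{\Vert #1\Vert_2}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\title{Semi-normal iterative refinement for least-squares problems: sharp limiting accuracy and a variant with a residual-independent error bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

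\begin{document}
\maketitle

\begin{abstract}
We study iterative refinement for full rank least-squares problems based on the semi-normal equations, with a working precision $u$ and a residual precision $u_r\le u^2$. Carson and Dau\v{z}ickait\.{e} proved convergence when the condition number $\kappa$ is below $u^{-1/2}$. Up to factors depending on the dimensions, we extend this range to $\kappa<u^{-1}$ and bound the limiting relative error by $u+u^2\kappa^2+u_r\kappa^2\rho$, where $\rho$ is the relative residual. Explicit floating point examples show that the textbook implementation attains this bound from every starting vector, provided that $\kappa$ is large and the bound is small. We then remove both terms in $\kappa^2$. A variant that stores the iterate in precision $u_r$ and evaluates two matrix-vector products by accurate summation has normwise relative error at most $2u$ for \emph{every} right-hand side, whenever $mn^{3/2}u\kappa$ is below an absolute constant. The number of iterations it needs does not depend on the right-hand side. We assume that the $m\times n$ matrix and the right-hand side are stored in the working precision, and that the arithmetic is binary and rounds to nearest without overflow or underflow.
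\end{abstract}

\noindent\textbf{Key words.} mixed precision, iterative refinement, least-squares, semi-normal equations, accurate summation

\smallskip
\noindent\textbf{AMS subject classifications.} 65F20, 65G50

\section{Introduction}

For a square linear system, iterative refinement with residuals in doubled precision has a simple guarantee. If the condition number is safely below $u^{-1}$, where $u$ is the working precision, then the relative error falls to $\bO(u)$ for every right-hand side \cite[Chapter 12]{higham}. The known guarantees are weaker for the least-squares problem
\begin{equation}\label{eq:LS}
\min_x\nrm{b-Ax},\qquad A\in\mathbb{R}^{m\times n},\quad \operatorname{rank}(A)=n\le m.
\end{equation}
Let $x^*$ be its solution, let $r^*=b-Ax^*$, and set
\[
\kappa=\kappa(A)=\nrm{A}\nrm{A^\dagger},\qquad
\rho=\frac{\nrm{r^*}}{\nrm{A}\nrm{x^*}}\quad(x^*\neq0).
\]
In the following overview we omit factors depending on $m$ and $n$.

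Golub and Wilkinson \cite{gw} showed that the direct analogue of refinement for \eqref{eq:LS} is reliable only for nearly compatible problems, and concluded that some right-hand sides defeat it in any precision. Bj\"orck \cite{bj67} proposed refining $x$ and $r$ together through an augmented system. With residuals in precision $u_r=u^2$, his method is guaranteed to reach a relative error $\bO(u)$ in $x$ if
\begin{equation}\label{eq:aug}
\kappa<u^{-1}\qquad\text{and}\qquad \kappa^2\rho<u^{-1};
\end{equation}
see also \cite[Section 4.3]{cd}. The augmented system underlies the extra-precise refinement of Demmel, Hida, Riedy, and Li \cite{dhrl} and the GMRES-based methods of \cite{chp,cd2}. Recent work on sketching and on preconditioned normal equations \cite{epperly,emn,gi} aims at the accuracy of a backward stable solver, which also depends on $\kappa^2\rho$.

A third approach to least-squares iterative refinement (LSIR) uses the semi-normal equations and needs only the $R$-factor of $A$. Carson and Dau\v{z}ickait\.{e} \cite[Theorem 3.1]{cd} analyze it in two precisions. Their bound has contraction factor $u\kappa^2$ and limiting error $u+u_r\kappa^2(2+\rho)$, so it gives convergence for $\kappa<u^{-1/2}$. We improve on this theorem in three ways, for $A$ and $b$ stored in the working precision and $u_r\le u^2$.
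\begin{enumerate}
\item The unchanged method converges at the rate $u\kappa$ for all $\kappa<u^{-1}$, with limiting relative error $u+u^2\kappa^2+u_r\kappa^2\rho$ (Corollary~\ref{cor:standard}).
\item This limiting error is sharp for large $\kappa$, as long as it is below a small constant (Theorem~\ref{th:lower}). The examples have two columns, use the rounding errors actually committed by Householder QR and recursive summation, and work for every starting vector.
\item A modified method, which we call \emph{anchored}, has relative error at most $2u$ for every $b$ under the single condition $\kappa<u^{-1}$ (Theorem~\ref{th:main}).
\end{enumerate}
The third item is the main result. It removes the second condition in \eqref{eq:aug}, and so gives least-squares problems the guarantee known for square systems. The modified method does not use the $Q$-factor and has the same leading cost per iteration as the original. Its additional cost consists of two products with $A^T$ evaluated by accurate summation. We are not aware of an earlier a priori guarantee for two-precision LSIR in which both the relative error in $x$ and the iteration count are independent of $b$.

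Several of our tools are borrowed. Measuring the error in the norm $\nrm{A\,\cdot\,}$ follows the fixed precision analyses of Bj\"orck \cite{bj87} and Epperly \cite{epperly}, and a rate of order $u\kappa$ is known in that setting \cite[Chapter 6]{bj96}; see also \cite{rsk}. Storing the iterate in doubled precision was used by Demmel et al.\ \cite{dhk}. The summation algorithm is Priest's \cite{priest}, and Rump \cite{rump} has used accurate inner products in residual iterations to obtain verified a posteriori bounds for \eqref{eq:LS}.

Section~\ref{sec:sn} contains the rounding error analysis, in a form that covers both methods. The lower bounds are in Section~\ref{sec:lower} and the anchored method is in Section~\ref{sec:anchored}. Section~\ref{sec:summary} compares the resulting guarantees.

\subsection{Notation}
We use two binary floating point formats with unit roundoffs $u=2^{-p}$ and $u_r=2^{-p_r}$, where $p_r\ge2p$. IEEE single and double precision form such a pair, as do double and quadruple. Throughout, rounding is to nearest, there is no overflow or underflow, and the entries of $A$ and $b$ are working precision numbers. Computed quantities carry a hat. We write
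\[
\gamma_k=\frac{ku}{1-ku},\qquad \gamma_k^{(r)}=\frac{ku_r}{1-ku_r},
\]
where the denominators are assumed positive, and $\tilde\gamma_k$ stands for $\gamma_{ck}$ with a small absolute constant $c$. Absolute values and inequalities between arrays are entrywise. No higher order terms are dropped from any bound.

\section{Semi-normal equations approach}\label{sec:sn}

For any $y\in\mathbb{R}^m$, the residual of the normal equations can be split as
\begin{equation}\label{eq:split}
A^T(b-Ax)=g+A^T(y-Ax),\qquad g=A^T(b-y).
\end{equation}
We call $y$ the \emph{anchor}. Algorithm~\ref{alg:sn} is semi-normal LSIR with the residual evaluated in this form. The choice
\[
y=b,\qquad \ghat=0,\qquad u_x=u,
\]
with $\Rhat$ obtained by Householder QR in precision $u$, is \cite[Algorithm 3.1]{cd}. We call it the \emph{standard method}; it is discussed in \cite{gw} and attributed to Kahan.

\begin{algorithm}[ht]
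\caption{Two-precision semi-normal LSIR with anchor $y$}\label{alg:sn}
\begin{algorithmic}[1]
\Require $A$, $y$, and an upper triangular $\Rhat$ in precision $u$; $\ghat\approx A^T(b-y)$ in precision $u_r$; update precision $u_x\in\{u,u_r\}$; $x_0$ in precision $u_x$
\Ensure iterates $x_1,x_2,\dots$
\For{$i=0,1,\dots$}
\State Compute $r_i=y-Ax_i$ \Comment{$u_r$}
\State Compute $s_i=\ghat+A^Tr_i$ \Comment{$u_r$}
\State Round $s_i$ to precision $u$ and solve $\Rhat^T\Rhat\,\delta x_i=s_i$ by substitution \Comment{$u$}\label{step:solve}
\State Update $x_{i+1}=x_i+\delta x_i$ \Comment{$u_x$}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Computed $R$-factor of $A$}
Let $A=QR$ be an exact thin QR decomposition. We require that
\begin{equation}\label{eq:eta}
(1-\eta)\nrm{Az}\le\nrm{\Rhat z}\le(1+\eta)\nrm{Az}\qquad\text{for all }z\in\mathbb{R}^n,
\end{equation}
and that
\begin{equation}\label{eq:theta}
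\theta:=4\eta+5n^{3/2}u\kappa+3\mu\kappa\le\frac14,
\qquad\text{where }\ \mu:=2n^{1/2}\gamma^{(r)}_{m+3}.
\end{equation}
In particular, $\eta\le1/16$, $n^{3/2}u\kappa\le1/20$, and $\mu\kappa\le1/12$.

Householder QR in precision $u$ gives $A+E=\tilde Q\Rhat$, where $\tilde Q$ has orthonormal columns and $\Vert E\Vert_F\le\tilde\gamma_{mn}\Vert A\Vert_F$ \cite[Theorem 19.4]{higham}. Since $\nrm{\Rhat z}=\nrm{(A+E)z}$, condition \eqref{eq:eta} then holds with $\eta=n^{1/2}\tilde\gamma_{mn}\kappa$. We fix $c(m,n)=Cmn^{3/2}$ with a sufficiently large absolute constant $C$. Because $u_r\le u^2$, the Householder factor satisfies
\begin{equation}\label{eq:hh}
c(m,n)u\kappa\le\tfrac14
\quad\Longrightarrow\quad
\theta\le c(m,n)u\kappa,\quad 4\mu\le c(m,n)u_r,\quad 7\mu\kappa\le u.
\end{equation}

All errors in step~\ref{step:solve} can be collected in one small matrix, once that step is written in the coordinates given by $R$.

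\begin{lemma}\label{lem:solve}
Assume \eqref{eq:eta} and \eqref{eq:theta}, and let $\delta\xhat$ be the computed result of step~\ref{step:solve} of Algorithm~\ref{alg:sn} applied to a vector $\shat$. Then
\[
R\,\delta\xhat=(I+G)R^{-T}\shat,\qquad \nrm{G}\le3\eta+4n^{3/2}u\kappa\le\theta.
\]
\end{lemma}

\begin{proof}
Rounding replaces $\shat$ by $(I+D)\shat$, where $D$ is diagonal and $\nrm{D}\le u$. The backward error result for substitution \cite[Theorem 8.5]{higham} gives
\[
(\Rhat+\Delta_1)^T(\Rhat+\Delta_2)\delta\xhat=(I+D)\shat,\qquad |\Delta_j|\le\gamma_n|\Rhat|.
\]
By \eqref{eq:eta}, the matrix $\Rhat R^{-1}$ is within $\eta$ of its orthogonal polar factor $U$. Hence $V_j=(\Rhat+\Delta_j)R^{-1}$ satisfies
\[
\nrm{V_j-U}\le\eta+(1+\eta)n^{1/2}\gamma_n\kappa\le\nu:=\eta+1.2\,n^{3/2}u\kappa\le\tfrac1{16}.
\]
Thus $V_j$ is invertible and $\nrm{V_j^{-1}-U^T}\le\nu/(1-\nu)$. The claimed identity holds with $I+G=V_2^{-1}V_1^{-T}(I+R^{-T}DR^T)$, and
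\[
\nrm{G}\le\frac{1+u\kappa}{(1-\nu)^2}-1\le2.3\,\nu+1.2\,u\kappa\le3\eta+4n^{3/2}u\kappa.\qedhere
\]
\end{proof}

\subsection{The forward error}
We state the general bound and its consequence for the standard method, discuss them, and then give the proof.

\begin{theorem}\label{th:general}
Assume \eqref{eq:eta}, \eqref{eq:theta}, and $|\ghat-g|\le2u_r|g|$, where $g=A^T(b-y)$. Then for $i\ge1$ the errors $e_i=x^*-\xhat_i$ of Algorithm~\ref{alg:sn} satisfy
\begin{align}
\nrm{Ae_i}&\le\theta^i\nrm{Ae_0}+\left(\tfrac43u_x+2\mu\right)\nrm{A}\nrm{x^*}+4\mu\kappa\nrm{y-Ax^*},\label{eq:energy}\\
\nrm{e_i}&\le\theta^i\kappa\nrm{e_0}+\left(u_x+\tfrac43\theta u_x\kappa+2\mu\kappa\right)\nrm{x^*}+4\mu\kappa^2\frac{\nrm{y-Ax^*}}{\nrm{A}}.\label{eq:forward}
\end{align}
\end{theorem}

Setting $y=b$ and $u_x=u$ in \eqref{eq:forward}, and using \eqref{eq:hh} and $u_r\kappa\le u^2\kappa^2$, gives the following.

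\begin{corollary}\label{cor:standard}
If $c(m,n)u\kappa\le1/4$ and $x^*\ne0$, then the standard method satisfies
\begin{equation}\label{eq:standard}
\frac{\nrm{x^*-\xhat_i}}{\nrm{x^*}}\le
\big(c(m,n)u\kappa\big)^i\kappa\,\frac{\nrm{x^*-\xhat_0}}{\nrm{x^*}}
+u+2c(m,n)\left(u^2\kappa^2+u_r\kappa^2\rho\right).
\end{equation}
\end{corollary}

\begin{observation}\label{obs:two}
For $i=1$, the first term in \eqref{eq:standard} has the factor $u\kappa^2$ of \cite[Theorem 3.1]{cd}. One power of $\kappa$ comes from a change of norm, so it is paid once rather than in every iteration. This extends the range of convergence from $\kappa<u^{-1/2}$ to $\kappa<u^{-1}$.

The two terms in $\kappa^2$ in the limiting error have different causes. The term $u^2\kappa^2$ arises when the error made in rounding $x_i$ is amplified by the next solve, and it does not decrease with $u_r$. The term $u_r\kappa^2\rho$ comes from forming $A^Tr_i$. In \eqref{eq:forward} this term is proportional to $\nrm{y-Ax^*}$, which depends on the choice of anchor.
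\end{observation}

\begin{proof}[Proof of Theorem~\ref{th:general}]
Write
\[
X=\nrm{A}\nrm{x^*},\quad w=y-Ax^*,\quad \omega=\nrm{w},\quad
\varepsilon_i=\nrm{Ae_i}=\nrm{Re_i},\quad \zeta=\mu\kappa,
\]
and let $\sigma$ be the smallest singular value of $A$. The normal equations give $g=-A^Tw$. We also have $\nrm{y}\le X+\omega$ and $\nrm{A}\nrm{\xhat_i}\le X+\kappa\varepsilon_i$.

The standard bound for matrix-vector products \cite[Section 3.5]{higham} gives
\[
\rhat_i=w+Ae_i+f,\qquad |f|\le\gamma^{(r)}_{n+1}\left(|y|+|A||\xhat_i|\right).
\]
Since $\nrm{\,|A|\,}\le n^{1/2}\nrm{A}$, it follows that
\begin{equation}\label{eq:f}
\nrm{f}\le\mu X+\zeta\omega+\zeta\varepsilon_i.
\end{equation}
In the same way $\shat_i=g+A^T\rhat_i+q$, where
\[
|q|\le2u_r|g|+\gamma^{(r)}_{m+1}\left(|\ghat|+|A|^T|\rhat_i|\right)
\le\gamma^{(r)}_{m+3}\left(|g|+|A|^T|\rhat_i|\right),
\]
and therefore $\nrm{q}\le\frac12\mu\nrm{A}(2\omega+\varepsilon_i+\nrm{f})$. The terms $g$ and $A^Tw$ in $\shat_i$ cancel, so
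\[
R^{-T}\shat_i=Re_i+h,\qquad h=Q^Tf+R^{-T}q.
\]
By \eqref{eq:f} and $\zeta\le1/12$,
\[
\nrm{h}\le\nrm{f}+\tfrac12\zeta\left(2\omega+\varepsilon_i+\nrm{f}\right)
\le1.1\,\mu X+2.1\,\zeta\omega+1.6\,\zeta\varepsilon_i.
\]

Let $\tilde e=e_i-\delta\xhat_i$ be the error before the update is rounded. Lemma~\ref{lem:solve} gives $R\tilde e=-GRe_i-(I+G)h$ with $\nrm{I+G}\le5/4$. Hence
\[
\nrm{R\tilde e}\le\left(3\eta+4n^{3/2}u\kappa+2\zeta\right)\varepsilon_i+1.4\,\mu X+2.7\,\zeta\omega.
\]
As $1+u_x\kappa\le1.05$, the definition of $\theta$ yields
\begin{equation}\label{eq:pre}
(1+u_x\kappa)\nrm{R\tilde e}\le\theta\varepsilon_i+\Phi,\qquad \Phi:=\tfrac32\mu X+3\zeta\omega.
\end{equation}
Rounding the update gives $e_{i+1}=\tilde e-\xi$, where
\[
\nrm{\xi}\le u_x\nrm{x^*-\tilde e}\le u_x\left(\nrm{x^*}+\nrm{R\tilde e}/\sigma\right).
\]
Together with \eqref{eq:pre}, this implies
\begin{equation}\label{eq:rec}
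\varepsilon_{i+1}\le\theta\varepsilon_i+\Phi+u_xX,\qquad
\nrm{e_{i+1}}\le\frac{\theta\varepsilon_i+\Phi}{\sigma}+u_x\nrm{x^*}.
\end{equation}
Since $\theta\le1/4$, the first inequality gives $\varepsilon_i\le\theta^i\varepsilon_0+\frac43(\Phi+u_xX)$ for all $i\ge0$, which is \eqref{eq:energy}. Consequently
\[
\theta\varepsilon_{i-1}+\Phi\le\theta^i\varepsilon_0+\tfrac43\Phi+\tfrac43\theta u_xX.
\]
Inserting this into the second inequality of \eqref{eq:rec} proves \eqref{eq:forward}.
\end{proof}

\section{Sharpness of the limiting error}\label{sec:lower}

A lower bound on actual rounding errors requires a fixed implementation. By the \emph{textbook implementation} we mean the following. Inner products are summed recursively in the natural order, and $Ax_i$ is formed before it is subtracted from $b$. Householder QR is unpivoted and reduces a column $a$ by the reflector with vector $v=a+\operatorname{sign}(a_1)\nrm{a}(1,0,\dots,0)^T$, where $\operatorname{sign}(0)=1$. The diagonal entry is set to $-\operatorname{sign}(a_1)\nrm{a}$, and each later column $z$ is replaced by $z-(2/v^Tv)(v^Tz)v$.

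\begin{theorem}\label{th:lower}
There is an absolute constant $c_0>0$ with the following property. Let $K\ge1/c_0$ and $P\ge0$ satisfy
\[
T:=u+u^2K^2+u_rK^2P\le c_0.
\]
Then there is a problem \eqref{eq:LS} with $n=2$, $m\le65$, $\kappa\le K$, and $\rho\le P$ for which the textbook implementation of the standard method satisfies, from every starting vector,
\[
\limsup_{i\to\infty}\frac{\nrm{x^*-\xhat_i}}{\nrm{x^*}}\ge c_0T.
\]
\end{theorem}

\begin{observation}
Together with Corollary~\ref{cor:standard}, this determines the worst limiting error over this class of problems up to absolute constants. In particular, the threshold $u^{-1/2}$ of \cite{cd} is not needed for convergence, but it is needed to guarantee an error $\bO(u)$. This remains true if $r^*=0$, if $u_r$ is arbitrarily small, and if $x_0$ is the correctly rounded solution.
\end{observation}

The proof uses one example for each of the two causes in Observation~\ref{obs:two}. In this section $c_1>0$ is a sufficiently small absolute constant, and the constants in $\bO(\cdot)$ are absolute and independent of $c_1$. Within the proofs of the two lemmas, $\xhat$ and $\xhat^+$ are consecutive iterates, $e=x^*-\xhat$, and subscripts denote components. We use the fact that a matrix with two columns satisfies $\kappa(A)\le\Vert A\Vert_F^2/\det(A^TA)^{1/2}$.

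\subsection{A compatible problem}
Let $\tau$ be a power of two, let $\mathbf 1\in\mathbb{R}^{32}$ be the vector of ones, and define
\begin{equation}\label{eq:ex1}
a=\begin{bmatrix}0\\ \mathbf 1/8\\ \mathbf 1/8\end{bmatrix},\qquad
d=\begin{bmatrix}\tau\\ \mathbf 0\\ 2u\mathbf 1\end{bmatrix},\qquad
A=\begin{bmatrix}a& a+d\end{bmatrix}\in\mathbb{R}^{65\times2},\qquad
b=ua+\tfrac32d.
\end{equation}

\begin{lemma}\label{lem:ex1}
Let $u/c_1\le\tau\le c_1$. Problem \eqref{eq:ex1} has working precision data, $r^*=0$, $\nrm{x^*}\le3$, and $\kappa\le3/\tau$. In the textbook implementation of the standard method, at least one of any two consecutive iterates has error of norm at least $\frac14\max\{u,u^2/\tau^2\}$.
\end{lemma}

\begin{proof}
Note that $u\le c_1^2$. The nonzero entries of $A$ and $b$ are $1/8$, $\tau$, $1/8+2u$, $3\tau/2$, $u/8$, and $25u/8$, all of which are representable. The vector $x^*=(-3/2+u,\,3/2)^T$ satisfies $Ax^*=b$. Moreover,
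\[
a^Ta=1,\qquad a^Td=8u,\qquad d^Td=\tau^2+128u^2\le2\tau^2.
\]
Thus $\det(A^TA)=\tau^2+64u^2$ and $\Vert A\Vert_F^2\le3$, so $\kappa\le3/\tau$.

We first determine $\Rhat$. The quantities $\nrm{a}=1$, $v=(1,1/8,\dots,1/8)^T$, and $2/v^Tv=1$ are computed exactly. The terms of $v^T(a+d)$ are $\tau$, then 32 copies of $1/64$, and then 32 copies of $1/64+u/4$. The numbers $\tau+j/64$ with $0\le j\le64$ are representable, since they are multiples of $2u$ in $[0,2]$. Above $1/2$ the spacing of the floating point numbers is at least $u$, so every increment $u/4$ is lost. The computed inner product is therefore $1+\tau$. The transformed second column consists of $-1$, then 32 entries $-\tau/8$, and then 32 entries $-\tau/8+2u$. Hence
\begin{equation}\label{eq:Rex}
\Rhat=\begin{bmatrix}-1&-1\\0&\widehat\tau\end{bmatrix},\qquad |\widehat\tau|=\tau\,(1+\bO(c_1)).
\end{equation}

Put $t=u^2/\tau^2\le c_1^2$. The working precision numbers of modulus between 1 and 2 are multiples of $2u$, so every iterate has $|e_1|\ge u$. This proves the claim if $t\le4u$. Let $t>4u$, and suppose that both $\xhat$ and $\xhat^+$ are within $t$ of $x^*$. Then
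\[
\lambda:=e_1+e_2=u-(\xhat_1+\xhat_2)
\]
is an odd multiple of $u$, so $|\lambda|\ge u$. Since $u_r\le u^2$, we have
\begin{align*}
\rhat&=\lambda a+e_2d+f, & \nrm{f}&=\bO(u^2),\\
\shat&=A^T\rhat+q, & \nrm{q}&=\bO\big(u^2(|\lambda|+\tau)\big)=\bO(c_1u|\lambda|).
\end{align*}
Also $|d^Tf|=\bO(\tau u^2)=\bO(c_1u|\lambda|)$. It follows that
\[
\shat_1=\lambda\,(1+\bO(c_1)),\qquad
\shat_2-\shat_1=8u\lambda+e_2\,d^Td+\bO(c_1u|\lambda|),
\]
where $|e_2\,d^Td|\le2u^2\le2u|\lambda|$. Let $\tilde s$ be $\shat$ rounded to precision $u$. Each component changes by at most $(1+\bO(c_1))u|\lambda|$, so
\[
|\tilde s_2-\tilde s_1|\ge\big(8-2-2-\bO(c_1)\big)u|\lambda|\ge3u^2.
\]
By \eqref{eq:Rex}, substitution computes $\delta\xhat_2$ as $(\tilde s_2-\tilde s_1)/\widehat\tau^{\,2}$, with one rounding in the subtraction and one in each of two divisions. Hence $|\delta\xhat_2|\ge(3-\bO(c_1))t\ge2.5\,t$. On the other hand, $\xhat_2$ and $\xhat_2^+$ are both within $t$ of $3/2$, so $|\delta\xhat_2|\le2t+u<2.25\,t$. This is a contradiction.
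\end{proof}

\subsection{A problem with a large residual}
Let $\tau$ and $t$ be powers of two, and define
\begin{equation}\label{eq:ex2}
A=\begin{bmatrix}0&\tau\\1&1\\1&1\\0&\tau\end{bmatrix},\qquad
b=\begin{bmatrix}\tau(1+2t)\\ \beta\\ -\beta\\ \tau\end{bmatrix},\qquad
\beta=\frac{16\tau^2t}{u_r}.
\end{equation}

\begin{lemma}\label{lem:ex2}
Let $\tau\le c_1$ and $\max\{u,u^2/\tau^2\}/c_1\le t\le c_1$. Problem \eqref{eq:ex2} has working precision data, $\nrm{x^*}\le3$, $\kappa\le3/\tau$, and $\rho\le\beta$. From every starting vector, the textbook implementation of the standard method satisfies
\[
\limsup_{i\to\infty}\nrm{x^*-\xhat_i}\ge t/8.
\]
The same holds if the update precision is $u_x=u_r$.
\end{lemma}

\begin{proof}
The data are representable because $u\le t\le c_1$. The hypotheses also give $u/\tau\le c_1$ and $\beta\ge16$. Direct calculation shows that
\[
x^*=(1+t)\begin{bmatrix}-1\\1\end{bmatrix},\qquad
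r^*=(\tau t,\beta,-\beta,-\tau t)^T,\qquad
R=\sqrt2\begin{bmatrix}1&1\\0&\tau\end{bmatrix},
\]
and the bounds on $\nrm{x^*}$, $\kappa$, and $\rho$ follow. By \eqref{eq:hh}, Theorem~\ref{th:general} applies with $\theta=\bO(u/\tau)$. Thus \eqref{eq:energy} shows that all sufficiently late iterates satisfy
\[
|\xhat_1+\xhat_2|\le\nrm{Ae}=\bO(u+u_r\beta/\tau)=\bO(u+\tau t).
\]

Suppose that the claim fails, and take two such iterates $\xhat$ and $\xhat^+$ within $t/8$ of $x^*$. The computed residual satisfies
\[
|\rhat_1|\le2\tau t,\qquad \rhat_2\ge\beta/2,\qquad
\rhat_2+\rhat_3=\bO(u+\tau t),\qquad \rhat_4=\tau(1-\xhat_2).
\]
In particular, $|\tau\rhat_1|\le u_r\beta/8\le u_r\rhat_2/4$. The neighbors of $\rhat_2$ in precision $u_r$ are at distance at least $u_r\rhat_2$ from it, so $fl(\tau\rhat_1+\rhat_2)=\rhat_2$. The first equation of the problem is thus lost from $A^T\rhat$, and
\[
\shat_1=fl(\rhat_2+\rhat_3)=\bO(u+\tau t),\qquad
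\shat_2=fl\big(\shat_1+\tau^2(1-\xhat_2)\big).
\]
The vector $z=R^{-T}\shat$ therefore satisfies
\[
z_2=\frac{\shat_2-\shat_1}{\sqrt2\,\tau}
=\frac{\tau(1-\xhat_2)}{\sqrt2}+\bO\Big(\frac{u_r}{\tau}(u+\tau t)\Big),\qquad
\nrm{z}=\bO(u+\tau t).
\]
The second row of the identity in Lemma~\ref{lem:solve} reads $\sqrt2\,\tau\,\delta\xhat_2=z_2+\bO(\theta\nrm{z})$. Hence
\[
\delta\xhat_2=\frac{1-\xhat_2}{2}+\bO\Big(\frac{u^2}{\tau^2}+\frac{u}{\tau}\,t\Big)
=\frac{1-\xhat_2}{2}+\bO(c_1t).
\]
Since $\xhat_2-1\ge7t/8$, we obtain $|\delta\xhat_2|\ge(7/16-\bO(c_1))t$. But both iterates are within $t/8$ of $x^*$, so $|\delta\xhat_2|\le t/4+u\le(1/4+c_1)t$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $\tau$ be the power of two in $[3/K,6/K)$. If $c_0$ is small enough in terms of $c_1$, then $u/c_1\le\tau\le c_1$. Set
\[
T_1=\max\{u,u^2/\tau^2\},\qquad T_2=u_rP/(16\tau^2).
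\]
Then $T_2\le T\le37\,T_1+576\,T_2$. If $T_2\le2T_1/c_1$, Lemma~\ref{lem:ex1} gives a limiting relative error of at least $T_1/12$. Otherwise, let $t$ be the power of two in $(T_2/2,T_2]$. Then $T_1/c_1\le t\le c_1$ and $\beta\le P$, so Lemma~\ref{lem:ex2} gives a limiting relative error of at least $T_2/48$. In both cases this is at least $c_0T$ for small enough $c_0$.
\end{proof}

\subsection{Comparison with the augmented system approach}
Problem \eqref{eq:ex2} also limits the augmented system approach. Under the hypotheses of Lemma~\ref{lem:ex2}, take $x=(-1,1)^T$ and $r=(2\tau t,\beta,-\beta,0)^T$. Then $b-r-Ax$ is evaluated as zero. Recursive summation in precision $u_r$ also evaluates $A^Tr$ as zero, because $2\tau^2t=u_r\beta/8$. Hence $(r,x)$ is a fixed point of augmented LSIR for every correction solver that maps zero to zero, whether direct or iterative. Its relative error in $x$ is $t/(1+t)$, which is of order $u_r\kappa^2\rho$. The second condition in \eqref{eq:aug} therefore cannot be removed for all starting vectors merely by improving the correction solver.

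\section{Anchored semi-normal equations approach}\label{sec:anchored}

The bound \eqref{eq:forward} suggests how to remove both terms in $\kappa^2$. The first disappears if $u_x=u_r$. The second becomes harmless if the anchor agrees with $Ax^*$ to working accuracy, relative to $\nrm{A}\nrm{x^*}$. Such an anchor has to be found by a process that is itself insensitive to $r^*$. For this we begin with $y=0$, whose distance from $Ax^*$ does not involve $r^*$. The vector $b$ then enters the computation only through $g=A^T(b-y)$, which is evaluated once per anchor.

With $r=b-y$, the splitting \eqref{eq:split} is what remains when the correction to $r$ is eliminated from the augmented system, as in \cite{bj78}. It also has the form of the extended normal equations studied in \cite{cgrv}. The difference here is that $r$ is held fixed and is represented through $y$. The error of this representation scales with $\nrm{Ax^*}$ rather than with $\nrm{r^*}$.

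\subsection{Computing the vector $g$}
We use the following result of Priest \cite[Section 4.1]{priest}; see also \cite[Section 4.3]{higham}. Suppose that $N\le2^{p_r-3}$ floating point numbers in precision $u_r$ are sorted by decreasing modulus and added by doubly compensated summation, which takes ten additions per term. Then the computed sum $\widehat S$ and the exact sum $S$ satisfy
\[
|\widehat S-S|\le2u_r|S|.
\]

Let $y$ be in the working precision. The $j$th component of $A^T(b-y)$ is the sum of the $2m$ products $a_{ij}b_i$ and $-a_{ij}y_i$. Each product is exact in precision $u_r$, because $p_r\ge2p$. Under \eqref{eq:theta} we have $16mu_r\le8\mu\le1$, that is, $2m\le2^{p_r-3}$. Priest's algorithm therefore gives
\begin{equation}\label{eq:g}
|\ghat-g|\le2u_r|g|,
\end{equation}
regardless of the amount of cancellation. The complete method is Algorithm~\ref{alg:anchored}.

\begin{algorithm}[ht]
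\caption{Two-precision anchored semi-normal LSIR}\label{alg:anchored}
\begin{algorithmic}[1]
\Require $A$, $b$, and an upper triangular $\Rhat$ in precision $u$; iteration counts $k$ and $\ell$
\Ensure approximate solution $x$ in precision $u$
\State Set $x_0=0$ and $y=0$
\State Compute $\ghat\approx A^Tb$ by doubly compensated summation \Comment{$u_r$}
\State Obtain $x_k$ from $x_0$ by $k$ iterations of Algorithm~\ref{alg:sn} with $u_x=u_r$
\State Compute $z=Ax_k$ and let $y$ be $z$ rounded to precision $u$ \Comment{$u_r$}
\State Compute $\ghat\approx A^Tb-A^Ty$, with one doubly compensated sum per component \Comment{$u_r$}
\State Obtain $x_{k+\ell}$ from $x_k$ by $\ell$ iterations of Algorithm~\ref{alg:sn} with $u_x=u_r$
\State Return $x_{k+\ell}$ rounded to precision $u$
\end{algorithmic}
\end{algorithm}

\subsection{The forward error}

\begin{theorem}\label{th:main}
Assume \eqref{eq:eta}, \eqref{eq:theta}, and $7\mu\kappa\le u$. These conditions hold, with $\theta\le c(m,n)u\kappa$, if $\Rhat$ is computed by Householder QR in precision $u$ and $c(m,n)u\kappa\le1/4$. Let $k$ satisfy $\theta^k\le u$. Then for every working precision vector $b$ and every $\ell\ge1$, Algorithm~\ref{alg:anchored} satisfies
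\begin{equation}\label{eq:main1}
\nrm{x^*-\xhat_{k+\ell}}\le\left(2u\theta^\ell+3\mu\right)\kappa\,\nrm{x^*}.
\end{equation}
If $\ell\ge k$, then its output $\xhat$ satisfies
\begin{equation}\label{eq:main2}
\nrm{x^*-\xhat}\le2u\,\nrm{x^*}.
\end{equation}
\end{theorem}

\begin{observation}
The residual appears in neither the hypotheses nor the bounds. A total of $2\lceil\log u/\log\theta\rceil$ iterations is enough; for example, four suffice if $\theta\le u^{1/2}$. Since $\theta\le1/4$, the choice $k=\ell=\lceil p/2\rceil$ is always valid and needs no estimate of $\theta$. Further iterations cannot spoil the result, because \eqref{eq:main2} holds for all $\ell\ge k$.

Before the final rounding, the limiting relative error is of order $u_r\kappa$. For comparison, the bound for a backward stable solver run entirely in precision $u_r$ is of order $u_r\kappa+u_r\kappa^2\rho$ \cite[Theorem 20.1]{higham}.

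The theorem uses $\Rhat$ only through \eqref{eq:eta} and \eqref{eq:theta}. It therefore also covers a factor obtained from a sketch of $A$ or in a lower precision, whenever that factor meets these conditions.
\end{observation}

\begin{observation}
The range $\kappa=\bO(u^{-1})$ cannot be enlarged in order for a method that solves systems with the computed Householder factor. Let $A$ have the first row $(0,u/8)$, followed by four rows $(1/2,1/2)$. Then $A$ has full rank and $\kappa\le24/u$. In the textbook implementation $v=(1,\frac12,\frac12,\frac12,\frac12)^T$, and its inner product with the second column is computed as $1$. The last four entries of that column become zero, so $\Rhat$ is singular.
\end{observation}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The statement about Householder QR is \eqref{eq:hh}. By \eqref{eq:g}, Theorem~\ref{th:general} applies to both runs of Algorithm~\ref{alg:sn}. Write $X=\nrm{A}\nrm{x^*}$ and recall that $u\kappa\le1/20$. Since $u_r\le\mu/8$, we have $\frac43u_r+2\mu\le\frac{13}{6}\mu$.

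In the first run $y=0$ and $e_0=x^*$, so both $\nrm{y-Ax^*}$ and $\nrm{Ae_0}$ are at most $X$. Hence \eqref{eq:energy} gives
\begin{equation}\label{eq:stage1}
\nrm{Ae_k}\le\left(\theta^k+\tfrac{13}{6}\mu+4\mu\kappa\right)X\le(u+7\mu\kappa)X\le2uX.
\end{equation}

Next we bound the error in the new anchor. By \eqref{eq:stage1}, $\nrm{A}\nrm{\xhat_k}\le(1+2u\kappa)X\le1.1X$. The computed product $\widehat z$ thus satisfies
\[
\nrm{\widehat z-Ax^*}\le\nrm{Ae_k}+n^{1/2}\gamma_n^{(r)}\nrm{A}\nrm{\xhat_k}
\le(2u+0.55\mu)X\le2.1\,uX.
\]
Rounding $\widehat z$ to precision $u$ adds an error of at most $u(1+2.1u)X$, and therefore
\begin{equation}\label{eq:anchor}
\nrm{y-Ax^*}\le4uX.
\end{equation}

We apply \eqref{eq:energy} to the second run, using \eqref{eq:stage1} and \eqref{eq:anchor}:
\[
\nrm{Ae_{k+\ell}}\le\left(2u\theta^\ell+\tfrac{13}{6}\mu+16\mu\,u\kappa\right)X
\le\left(2u\theta^\ell+3\mu\right)X.
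\]
Multiplying by $\nrm{A^\dagger}$ proves \eqref{eq:main1}.

If $\ell\ge k$, then $\theta^\ell\le u$ and
\[
\nrm{e_{k+\ell}}\le\left(\tfrac1{10}+\tfrac37\right)u\nrm{x^*}\le0.53\,u\nrm{x^*}.
\]
The final rounding adds an error of at most $u\nrm{\xhat_{k+\ell}}\le u(1+0.53u)\nrm{x^*}$, which gives \eqref{eq:main2}.
\end{proof}

\subsection{Computational cost}
For dense $A$, an iteration of either the standard or the anchored method takes $4mn+\bO(m)$ flops in precision $u_r$ and $2n^2+\bO(n)$ flops in precision $u$. Outside the iterations, Algorithm~\ref{alg:anchored} takes $\bO(mn)$ flops in precision $u_r$ and sorts $2n$ lists of length at most $2m$, which requires $\bO(mn\log m)$ comparisons. These bounds do not depend on $b$ or $\kappa$. The storage needed beyond $A$ and $\Rhat$ is $\bO(m)$, and the $\bO(mn^2)$ work of the factorization stays in precision $u$.

\section{Summary}\label{sec:summary}

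Table~\ref{tab:cond} lists the conditions under which each approach is guaranteed to refine $x$ to the working precision.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|c}
LSIR approach & Condition on $A$ & Condition on $b$ & Uses $Q$\\ \hline
Semi-normal equations \cite{cd} & $\kappa<u^{-1/2}$ & $\kappa^2\rho<u^{-1}$ & no\\
Augmented system \cite{bj67} & $\kappa<u^{-1}$ & $\kappa^2\rho<u^{-1}$ & yes\\
Anchored (Theorem~\ref{th:main}) & $\kappa<u^{-1}$ & none & no
\end{tabular}
\caption{Sufficient conditions for a relative error $\bO(u)$ in $x$, for working precision data and $u_r=u^2$, with dimensional factors omitted.}\label{tab:cond}
\end{table}

\begin{itemize}
\item The standard semi-normal method converges for $\kappa$ up to order $u^{-1}$. Its limiting error $u+u^2\kappa^2+u_r\kappa^2\rho$ is sharp in the sense of Theorem~\ref{th:lower}, so better analysis alone cannot improve the first row of the table.
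\item With the iterate stored in precision $u_r$ and two accurately summed products, the anchored method reaches relative error $2u$ for every right-hand side over the same range of $\kappa$.
\end{itemize}

Our bounds are normwise and concern the problem as stored. They do not reduce the sensitivity of $x^*$ to errors already present in $A$ and $b$. The results are theoretical, and we have not measured the running time of the accurate summations.

\begin{thebibliography}{99}

\bibitem{bj67} {\AA}.~Bj\"orck, \emph{Iterative refinement of linear least squares solutions I}, BIT, 7 (1967), pp.~257--278.

\bibitem{bj78} {\AA}.~Bj\"orck, \emph{Comment on the iterative refinement of least-squares solutions}, J. Amer. Statist. Assoc., 73 (1978), pp.~161--166.

\bibitem{bj87} {\AA}.~Bj\"orck, \emph{Stability analysis of the method of seminormal equations for linear least squares problems}, Linear Algebra Appl., 88/89 (1987), pp.~31--48.

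\bibitem{bj96} {\AA}.~Bj\"orck, \emph{Numerical Methods for Least Squares Problems}, SIAM, 1996.

\bibitem{cgrv} H.~Calandra, S.~Gratton, E.~Riccietti, and X.~Vasseur, \emph{On the iterative solution of systems of the form $A^TAx=A^Tb+c$}, arXiv:1911.00026, 2019.

\bibitem{cd} E.~Carson and I.~Dau\v{z}ickait\.{e}, \emph{A comparison of mixed precision iterative refinement approaches for least-squares problems}, arXiv:2405.18363, 2024.

\bibitem{cd2} E.~Carson and I.~Dau\v{z}ickait\.{e}, \emph{Mixed precision sketching for least-squares problems and its application in GMRES-based iterative refinement}, arXiv:2410.06319, 2024.

\bibitem{chp} E.~Carson, N.~J. Higham, and S.~Pranesh, \emph{Three-precision GMRES-based iterative refinement for least squares problems}, SIAM J. Sci. Comput., 42 (2020), pp.~A4063--A4083.

\bibitem{dhk} J.~Demmel, Y.~Hida, W.~Kahan, X.~S. Li, S.~Mukherjee, and E.~J. Riedy, \emph{Error bounds from extra-precise iterative refinement}, ACM Trans. Math. Software, 32 (2006), pp.~325--351.

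\bibitem{dhrl} J.~Demmel, Y.~Hida, E.~J. Riedy, and X.~S. Li, \emph{Extra-precise iterative refinement for overdetermined least squares problems}, ACM Trans. Math. Software, 35 (2009), pp.~1--32.

\bibitem{epperly} E.~N. Epperly, \emph{Fast and forward stable randomized algorithms for linear least-squares problems}, SIAM J. Matrix Anal. Appl., 45 (2024), pp.~1782--1804.

\bibitem{emn} E.~N. Epperly, M.~Meier, and Y.~Nakatsukasa, \emph{Fast randomized least-squares solvers can be just as accurate and stable as classical direct solvers}, Comm. Pure Appl. Math., 79 (2026); arXiv:2406.03468.

\bibitem{gi} J.~E. Garrison and I.~C.~F. Ipsen, \emph{Perturbation analysis for preconditioned normal equations in mixed precision}, arXiv:2603.16644, 2026.

\bibitem{gw} G.~H. Golub and J.~H. Wilkinson, \emph{Note on the iterative refinement of least squares solution}, Numer. Math., 9 (1966), pp.~139--148.

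\bibitem{higham} N.~J. Higham, \emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed., SIAM, 2002.

\bibitem{priest} D.~M. Priest, \emph{On Properties of Floating Point Arithmetics: Numerical Stability and the Cost of Accurate Computations}, PhD thesis, University of California, Berkeley, 1992.

\bibitem{rsk} M.~Rozlo\v{z}n\'{\i}k, A.~Smoktunowicz, and J.~Kopal, \emph{A note on iterative refinement for seminormal equations}, Appl. Numer. Math., 75 (2014), pp.~167--174.

\bibitem{rump} S.~M. Rump, \emph{Verified bounds for least squares problems and underdetermined linear systems}, SIAM J. Matrix Anal. Appl., 33 (2012), pp.~130--148.

\end{thebibliography}

\end{document}
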